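# A converse small gain theorem for distributed computation under noise, delay and asynchrony, with application to the optimality of biased min-consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which bounded quantities a network can compute under simultaneous noise, time-varying delay and asynchrony. The protocols considered are deterministic and anonymous, run on graphs of bounded degree, and broadcast messages from a fixed cube. Their memory and update rules are otherwise arbitrary. Noise affects both data and messages, and delays need not preserve order. We prove that a task can be computed with a delay-independent noise gain if and only if it is quasi-local, that is, continuous in what a node can see of the network. Every such task is computed by a protocol with one scalar state that obeys a Razumikhin-type small gain inequality. Consequently no nonconstant consensus value, such as the average or the minimum, can be computed in this way on rings of unknown size. For finite data sets we also find the optimal transient, to within one delay period. The results are applied to the saturated biased min-consensus protocol. On a family of four-node graphs its slow recovery from underestimates is optimal to within one delay period, and under total asynchrony its range for detecting a source on a ring is exactly optimal. Examples show that averaging becomes possible once the noise, the delay and asynchrony, or the amplitude bound is removed.

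## 1 Introduction

We characterize the tasks that a network of identical nodes with bounded messages can perform when noise, delay and asynchrony act together. The starting point is the work of Mo, Yu, Hou and Dasgupta [1]. They use a Razumikhin-type small gain theorem to prove that the biased min-consensus protocol [2], which estimates distances to a set of sources, is exponentially input-to-state stable (ISS) under all three perturbations. Their noise gain is bounded independently of the delays, and their decay rate scales with the maximal age of the information in use. This raises three questions. Which other quantities can be computed with such guarantees? Is a small gain argument available whenever they can? And can the slow recovery of biased min-consensus be avoided?

Computability in anonymous networks is well understood when the links are reliable. The basic tools are coverings [3] and views [4]. Boldi and Vigna characterize terminating computations [5] and give a universal self-stabilizing protocol for synchronous networks [6]. Synchronous dynamic networks are treated in [7] and, with one-bit messages, in [8]. Closest to the present question, Hendrickx, Olshevsky and Tsitsiklis [9] nearly characterize what finite automata compute from a clean start and without delays. In their model the maximum and the rounded average are computable without knowing the size of the network. Self-stabilization in a time independent of the network is equivalent to local computation [10], but that equivalence says nothing when the time may depend on the network, as it does here.

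For unreliable links, the classical lower bounds concern transmission between two nodes [11, 12, 13]. They rest on replaying old messages, a device that we borrow. Logarithmic lower bounds on register size are known for protocols whose communication comes to rest [14]. Blin, Durand and Tixeuil [15] ask whether the cost of unknown link capacity is due to the global nature of a task, and give an efficient coloring protocol for order-preserving links. In the control literature, error bounds for biased min-consensus appear in [1, 16, 17], and [18] gives a delay-free variant that trades noise tolerance for faster recovery. These works analyze particular protocols. We know of no earlier characterization of the tasks that admit a delay-independent noise gain.

Our main result, Theorem 2, supplies one for deterministic anonymous protocols with bounded messages, on any class of bounded-degree networks, with delays that may repeat and reorder messages. Three properties of a task are equivalent:

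- some protocol computes it with a delay-independent gain;
- some scalar protocol computes it with a Razumikhin-type small gain certificate;
- it is quasi-local.

The converse theorems of [1] find a certificate for a given system. Theorem 2 shows that in this model a designer loses no task by insisting on a small gain certificate, and it identifies the tasks for which no design can succeed. Distances are quasi-local, whereas nonconstant consensus values on rings of unknown size are not.

The difficulty lies in necessity. A node may have unlimited noise-free memory, which delays cannot reset, and the gain and convergence time may depend arbitrarily on the network. We steer the memories into a nested family of traps. A small network then keeps showing every output that a much larger, locally similar network can show from suitable initial states. The same construction gives the lower bounds for biased min-consensus.

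Section 1.1 fixes the model. Section 2 proves the characterization and the transient bounds, and Section 3 applies them to biased min-consensus. Section 4 examines the hypotheses, and Section 5 concludes.

### 1.1 Notations and Definitions

We write $|\cdot|$ for the maximum norm. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. A bounded nondecreasing function that vanishes and is continuous at zero is majorized by a member of $\mathcal K$.

Fix a degree bound $\Delta$ and a compact metric space $\mathcal A$ of *data*, of diameter at most one. A *network* $G$ has finitely many nodes. Node $i$ has a datum $a_i\in\mathcal A$, a degree $n_i\in\{1,\dots,\Delta\}$, and distinct neighbors $i\cdot1,\dots,i\cdot n_i$ from which it reads. The network is *undirected* if the neighbor relation is symmetric. For a word $\mathbf p$ over $\{1,\dots,\Delta\}$, let $i\cdot\mathbf p$ be the node reached from $i$ by following the ports in $\mathbf p$, if they exist.

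The *label* of $i$ is $(n_i,a_i)$. Let $\mathcal L=(\{1,\dots,\Delta\}\times\mathcal A)\cup\{\bot\}$. Its metric $\varrho$ is the distance between the data when the degrees agree, and equals one for all other pairs of distinct points.

**Definition 1.** The *view* of node $i$ is the map $v_i$ that sends a word $\mathbf p$ to the label of $i\cdot\mathbf p$, or to $\bot$ if there is no such node. For an integer $r\ge0$ and $\eta\in[0,1)$, the pairs $(G,i)$ and $(G',i')$ are *$(r,\eta)$-close* if $\varrho(v_i(\mathbf p),v_{i'}(\mathbf p))\le\eta$ for all words of length less than $r$.

Let $\mathcal G$ be a nonempty class of networks. Prior knowledge available to the designer is expressed by the choice of $\mathcal G$. A *task* assigns a number $F(G,i)\in[0,1]$ to each node of each $G\in\mathcal G$.

**Definition 2.** Let $\omega_G(r,\eta)$ be the supremum of $|F(G',i')-F(G,i)|$ over all nodes $i$ of $G$ and all $(G',i')$ with $G'\in\mathcal G$ that are $(r,\eta)$-close to $(G,i)$. The task is *quasi-local* if $\inf_{r\ge0,\ \eta>0}\omega_G(r,\eta)=0$ for every $G\in\mathcal G$.

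No uniformity in $G$ is required.

A *protocol* has a message set $\mathcal M=[0,1]^m$ and, for each degree $n$, a nonempty memory set $Z_n$ and maps
$$f_n:Z_n\times\mathcal A\times\mathcal M^n\to Z_n,\qquad g_n:Z_n\to\mathcal M,\qquad h_n:Z_n\to[0,1].$$
These sets and maps are arbitrary, and we drop the index $n$ from the maps. At time $k\ge0$, node $i$ has state $z_i(k)$, broadcasts $x_i(k)=g(z_i(k))$ and outputs $y_i(k)=h(z_i(k))$. At step $k$ it either keeps its state or *updates*:
$$z_i(k+1)=f\big(z_i(k),\hat a_i(k),\hat x_{i1}(k),\dots,\hat x_{in_i}(k)\big).\tag{1}$$
The trajectory has *noise level* $\eta$ if $\hat a_i(k)\in\mathcal A$ is within $\eta$ of $a_i$, and $\hat x_{ip}(k)\in\mathcal M$ obeys
$$|\hat x_{ip}(k)-x_{i\cdot p}(k-\tau_{ip}(k))|\le\eta.\tag{2}$$
Here the delays $\tau_{ip}(k)$ are nonnegative integers, and we say that the update *reads* the times $k-\tau_{ip}(k)$. The initial states and the initial channel contents $x_i(k)\in\mathcal M$, $k<0$, are arbitrary.

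**Definition 3.** A trajectory is *admissible* if each node updates infinitely often and the times it reads tend to infinity. It has *latency* $T$ if all delays are less than $T$ and, at each time $k\ge T$, every node has updated and its latest update read only times $\ge k-T$. It is *nominal* if all nodes update at every step without delay or noise.

Admissibility is total asynchrony in the sense of [19]. The schedules of [1], with delay bound $\bar\tau$ and update window $\delta$, have latency $\bar\tau+\delta+1$. Conversely, a trajectory of latency $T$ is such a schedule with $\bar\tau=\delta=T-1$, up to the symmetry of delays discussed in Remark 2.

**Definition 4.** A protocol computes $F$ *with asymptotic gain* (AG) if for each $G\in\mathcal G$ there is $\gamma\in\mathcal K$ such that
$$\limsup_{k\to\infty}|y_i(k)-F(G,i)|\le\gamma(\eta)\tag{3}$$
on all admissible trajectories of noise level $\eta$. It computes $F$ *with input-to-output stability* (IOS) if for each $G\in\mathcal G$ there are $\gamma\in\mathcal K$ and sequences $\beta_T(k)\to0$, $T=1,2,\dots$, such that
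$$|y_i(k)-F(G,i)|\le\beta_T(k)+\gamma(\eta)\tag{4}$$
on all trajectories of latency $T$ and noise level $\eta$. If (4) holds on $G$ with $\beta_T(k)=\beta(k/T)$, where $\beta$ is continuous, nonincreasing and tends to zero, we call $\beta$ a *transient* on $G$.

AG requires no uniformity in the initial state. IOS involves only bounded delays, and lets the convergence time depend arbitrarily on the bound. In both cases $\gamma$ may depend on the network but not on the delays.

**Remark 1.** In the usual ISS estimate $\beta$ also depends on the norm of the initial state. This case is covered if the state stays bounded under bounded noise. Restrict $Z_n$ to the states reachable from one fixed state under arbitrary arguments in (1). This set is invariant. It is also bounded, since any sequence of arguments arises at noise level one. On it the estimate is uniform.

## 2 Small gain theorem and its converse

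### 2.1 The Razumikhin-type certificate

**Definition 5.** A protocol has a *Razumikhin-type certificate* for $F$ if for each $G\in\mathcal G$ there are $V_i:Z_{n_i}\to[0,1]$, $\kappa\in(0,1)$ and $\alpha,\lambda\in\mathcal K$ such that
$$|h(z)-F(G,i)|\le\alpha(V_i(z))\tag{5}$$
for all $z$, and
$$V_i(z_i(k+1))\le\kappa\max_p V_{i\cdot p}\big(z_{i\cdot p}(k-\tau_{ip}(k))\big)+\lambda(\eta)\tag{6}$$
at every update of noise level $\eta$ that reads only nonnegative times.

On a trajectory of latency $T$, (6) gives the dissipative-form inequality of [1, Assumption 1], with a window of $T$ samples and all gains equal to $\kappa\,\mathrm{id}$. The difference from [1] is that $V_i$ bounds the output error and may vanish on a set. The next lemma is the standard Razumikhin argument.

**Lemma 1.** *A protocol with a Razumikhin-type certificate computes $F$ with both AG and IOS.*

*Proof.* Put $V(k)=\max_iV_i(z_i(k))$ and $b=\lambda(\eta)/(1-\kappa)$. On an admissible trajectory, (6) gives $\limsup V\le\kappa\limsup V+\lambda(\eta)$. Hence $\limsup V\le b$, and (3) follows from (5).

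With latency $T$, induction on $r$ gives $V(k)\le\kappa^r+b$ for $k\ge rT$. So the output error is at most $\alpha(2\kappa^{\lfloor k/T\rfloor})+\alpha(2b)$. ∎

We now construct a certified protocol for every quasi-local task. Repeatedly rebuilding a view from the neighbors' views is a familiar idea [6, 10]. Here the whole infinite view is carried by one noisy number.

**Theorem 1.** *Let $F$ be quasi-local, and let $\frac12>\eta_0\ge\eta_1\ge\cdots$ be positive numbers tending to zero. There is a protocol with $m=1$, $Z_n\subset[0,1]$, $g=\mathrm{id}$ and $f$ independent of the node's own state, which has a Razumikhin-type certificate with $\kappa=\frac12$. Moreover, for each $G\in\mathcal G$ there is $\gamma\in\mathcal K$ such that*
$$|y_i(k)-F(G,i)|\le\omega_G(r,2\eta_r)+\gamma(\eta),\qquad r=\lfloor k/T\rfloor,\tag{7}$$
*on all trajectories of latency $T$ and noise level $\eta$.*

*Proof.* Let $\mathcal V$ be the set of all maps from words to $\mathcal L$, with the metric
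$$\rho(v,v')=\sup_{\mathbf p}2^{-|\mathbf p|}\varrho(v(\mathbf p),v'(\mathbf p)).$$
It is compact, being a countable product of compact spaces. Every nonempty compact metric space is a continuous image of the Cantor set $C\subset[0,1]$ [20, Theorem 4.18]. Fix a continuous surjection $\psi:C\to\mathcal V$ and a right inverse $e$.

For $\hat x\in[0,1]$ let $D(\hat x)=\psi(c)$, where $c$ is a point of $C$ nearest to $\hat x$. If $x\in C$ and $|\hat x-x|\le\eta$, then $|c-x|\le2\eta$. By uniform continuity of $\psi$ there is $\mu\in\mathcal K$ with
$$\rho(D(\hat x),\psi(x))\le\mu(\eta).\tag{8}$$

*The update.* Take $Z_n=C$ and $f(z,a,x_1,\dots,x_n)=e(v)$, where $v$ maps the empty word to $(n,a)$, and $v(p\mathbf p)$ equals $D(x_p)(\mathbf p)$ for $p\le n$ and $\bot$ for $p>n$. The true views obey the same recursion, with $v_{i\cdot p}$ in place of $D(x_p)$. Put $V_i(z)=\rho(\psi(z),v_i)$. Prefixing a letter halves the weight of a word, so (8) gives (6) with $\kappa=\frac12$ and $\lambda(\eta)=\eta+\mu(\eta)$.

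*The output.* Call $(G',i')$, with $G'\in\mathcal G$, an *$r$-match* for $z$ if $\varrho(\psi(z)(\mathbf p),v_{i'}(\mathbf p))\le\eta_r$ for all $|\mathbf p|<r$. A $0$-match always exists, and an $r$-match is an $r'$-match for every $r'<r$. For each $r$ that has a match, choose one and let $F_r(z)$ be its task value. Let $h(z)=F_r(z)$ for the largest such $r$, or $h(z)=\limsup_rF_r(z)$ if there is no largest.

Fix $G\in\mathcal G$ and put $\bar\omega(r)=\omega_G(r,2\eta_r)$. This sequence is nonincreasing, and it tends to zero by quasi-locality. If $(G,i)$ is an $r$-match for $z$, then every $s$-match with $s\ge r$ is $(r,2\eta_r)$-close to $(G,i)$. Therefore
$$(G,i)\text{ is an }r\text{-match for }z\ \Longrightarrow\ |h(z)-F(G,i)|\le\bar\omega(r).\tag{9}$$
The premise holds whenever $V_i(z)\le2^{-r}\eta_r$. So the output error tends to zero uniformly with $V_i(z)$, and (5) holds for some $\alpha\in\mathcal K$.

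*The estimate (7).* By (8) and induction on $r$,
$$\varrho\big(\psi(z_i(k))(\mathbf p),v_i(\mathbf p)\big)\le\eta+2^r\mu(\eta)\qquad\text{for }k\ge rT,\ |\mathbf p|<r.$$
Let $R(\eta)$ be the supremum of the $r$ with $\eta+2^r\mu(\eta)\le\eta_r$, or zero if there are none. Then $R(0)=\infty$, and $R(\eta)\to\infty$ as $\eta\to0$. For $k\ge rT$ the pair $(G,i)$ is a $\min\{r,R(\eta)\}$-match for $z_i(k)$. By (9) the error is at most $\bar\omega(r)+\bar\omega(R(\eta))$, where $\bar\omega(\infty)=0$. The last term is majorized by some $\gamma\in\mathcal K$. ∎

This protocol is discontinuous, as the dynamics in [1] are allowed to be. It is an existence construction, and we make no claim about its computational cost.

### 2.2 The converse theorem

Fix an arbitrary protocol and a network $G$. Fix also a finite partition of $\mathcal M$ into *cells* and a finite partition of $[0,1]$ into *bins*. Finally, fix $\eta\ge0$ such that $2\eta$ is smaller than the distance between any two distinct points of the finite set formed by $\bot$ and the labels of $G$.

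The *symbol* $\sigma(z)$ of a state is the pair formed by the cell of $g(z)$ and the bin of $h(z)$. A node *shows* the symbol of its current state. Let $\Sigma$ be the finite set of all cell–bin pairs. For $P\subset\Sigma$, let $[P]\subset\mathcal M$ be the union of the cells that occur in $P$.

A *replay trajectory* is one in which each $\hat a_i(k)$ is within $\eta$ of $a_i$ and each received message lies in the same cell as the message read. If the cells have diameter at most $\eta$, a replay trajectory has noise level $\eta$.

**Definition 6.** A *chain* is a family of nonempty sets
$$\Sigma=P_i^0\supset P_i^1\supset P_i^2\supset\cdots,$$
one sequence for each node $i$ of $G$, such that $P_i^s=P_j^s$ whenever $(G,i)$ and $(G,j)$ are $(s,0)$-close.

An *$s$-input* of $i$ is a tuple $(a,x_1,\dots,x_{n_i})$ with $a$ within $\eta$ of $a_i$ and $x_p\in[P^s_{i\cdot p}]$ for all $p$.

For $H\in\{0,1,\dots,\infty\}$, a state $z\in Z_{n_i}$ is *$(s,H)$-safe* for $i$ if the following holds for each $t=1,\dots,s$. Every state reached from $z$ by a finite, possibly empty, sequence of at most $H$ $(t-1)$-inputs has its symbol in $P_i^t$.

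Every $(s+1)$-input is an $s$-input. Hence an $(s-1)$-input, and a fortiori an $s$-input, takes an $(s,H)$-safe state with $H\ge1$ to an $(s,H-1)$-safe state.

The first lemma says that layers of safe states shield a node from the rest of any network that resembles $G$ near it.

**Lemma 2.** *Suppose that $r\ge1$, that every node of $G$ has an $(r,H)$-safe state, and that $(G',i')$ is $(r,\eta)$-close to $(G,i)$. Then some nominal trajectory on $G'$ has $\sigma(z_{i'}(k))\in P_i^r$ at all times $k\le H$.*

*Proof.* Consider the nodes $j$ of $G'$ that are reached from $i'$ by a word of length less than $r$. For each, choose a shortest such word $\mathbf p_j$, and put
$$s_j=r-|\mathbf p_j|\ge1,\qquad\pi(j)=i\cdot\mathbf p_j.$$
Then $(G',j)$ is $(s_j,\eta)$-close to $(G,\pi(j))$. In particular $j$ and $\pi(j)$ have the same degree. Start $j$ in an $(r,H)$-safe state for $\pi(j)$, and start all remaining nodes arbitrarily. We show by induction on $k\le H$ that
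$$\sigma(z_j(k))\in P_{\pi(j)}^{s_j}\quad\text{for all these }j.\tag{10}$$

By safety, it suffices to show that the inputs of $j$ at steps $t<k$ are $(s_j-1)$-inputs of $\pi(j)$. The datum $a_j$ is within $\eta$ of $a_{\pi(j)}$. If $s_j=1$, there is no condition on the messages.

If $s_j>1$, each neighbor $j'=j\cdot p$ is among the nodes considered and has $s_{j'}\ge s_j-1$. Both $(G,\pi(j'))$ and $(G,\pi(j)\cdot p)$ are $(s_j-1,\eta)$-close to $(G',j')$. By the choice of $\eta$ they are $(s_j-1,0)$-close to each other. The induction hypothesis now gives
$$\sigma(z_{j'}(t))\in P_{\pi(j')}^{s_{j'}}\subset P_{\pi(j')}^{s_j-1}=P_{\pi(j)\cdot p}^{s_j-1},$$
as required. The case $j=i'$ of (10) is the claim. ∎

The next two lemmas construct chains all of whose symbols can be forced to appear on $G$ itself.

**Lemma 3.** *There is a chain with the following properties.*

*a) Every node has an $(s,\infty)$-safe state for every $s$.*

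*b) On some admissible replay trajectory, each node $i$ shows every symbol of $\bigcap_sP_i^s$ infinitely often.*

*c) For each $r\ge1$ there is $L$ such that, for every $T\ge2L$, on some replay trajectory of latency $T$ each node $i$ shows every symbol of $P_i^r$ at a time $k\ge rT-(r+1)L$.*

*d) If $[P_i^{s+1}]=[P_i^s]$ for all $i$, then $P_i^t=P_i^{s+1}$ for all $i$ and all $t\ge s+1$.*

*Proof.* We construct the sets $P_i^s$ together with $(s,\infty)$-safe states $z_i^s$. Let $z_i^0$ be a state that depends only on $n_i$.

Suppose level $s$ has been built. Let $\mathcal R(z)$ be the set of states reachable from $z$ by finitely many $s$-inputs of $i$, including $z$ itself. Choose $\tilde z\in\mathcal R(z_i^s)$ so that $\sigma(\mathcal R(\tilde z))$ has the fewest elements, and put $P_i^{s+1}=\sigma(\mathcal R(\tilde z))$. Safety of $z_i^s$ gives $P_i^{s+1}\subset P_i^s$. By minimality,
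$$\sigma(\mathcal R(z))=P_i^{s+1}\quad\text{for every }z\in\mathcal R(\tilde z).\tag{11}$$

We can therefore steer $z_i^s$ to $\tilde z$, apply one further $s$-input, and then visit the symbols of $P_i^{s+1}$ one after another. Let $u_i^s$ be this nonempty finite sequence of $s$-inputs, and let $z_i^{s+1}$ be its end state. The states produced by $u_i^s$ show all symbols of $P_i^{s+1}$. The state $z_i^{s+1}$ inherits $(s,\infty)$-safety from $z_i^s$, and by (11) it is $(s+1,\infty)$-safe.

The choices at node $i$ involve only its label, $z_i^s$ and the sets $P^s_{i\cdot p}$. Make the same choices whenever these agree. By induction, $(s+1,0)$-close nodes receive the same $z^{s+1}$ and $P^{s+1}$. So we have a chain, and a) holds.

Under the hypothesis of d), the $(s+1)$-inputs are exactly the $s$-inputs. Then (11) gives $P_i^{s+2}=P_i^{s+1}$, and the argument repeats.

For b), start each node at $z_i^0$ and run phases $s=0,1,\dots$ in succession. In phase $s$, node $i$ applies $u_i^s$ and otherwise holds its state. Let the first few initial channel contents of every node include a point of each cell. This supplies the messages for phase $0$. In phase $s\ge1$, any required message lies in $[P^s_{i\cdot p}]$, and during phase $s-1$ the neighbor $i\cdot p$ transmitted a point of the same cell. Choose the delay so as to read that point. This gives a replay trajectory. It is admissible because each phase reads only from the preceding one, and in phase $s$ node $i$ shows all of $P_i^{s+1}$.

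For c), let $L$ bound the number of cells and the lengths of all $u_i^s$ with $s<r$. Put $W=T-L\ge L$, and let phase $s<r$ occupy steps $sW,\dots,(s+1)W-1$. Apply the first input of $u_i^s$ at step $sW$ and the remaining ones at the last steps of the phase. Every state produced in phase $s$ is then present at some time in $[(s+1)W-L,(s+1)W]$.

Phase $s$ thus needs to read only times in $[sW-L,sW]$, and this includes $s=0$. Its delays are less than $W+L=T$. For $sW<k\le(s+1)W$, the latest update of each node belongs to phase $s$ and read times $\ge sW-L\ge k-T$. From step $rW$ on, let all nodes update without delay or noise. The trajectory has latency $T$, and every symbol of $P_i^r$ appears at a time at least $rW-L=rT-(r+1)L$. ∎

The delays in Lemma 3 b) may be unbounded, because a node may take longer and longer to produce a required symbol. To treat IOS we need a chain for which this cannot happen.

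**Lemma 4.** *There are a chain and integers $r,T\ge1$ with the following properties. Every node has an $(r,H)$-safe state for every finite $H$. For every $K\ge1$, on some replay trajectory of latency $T$, each node $i$ shows every symbol of $P_i^r$ at a time $k\ge K$.*

*Proof.* Suppose that levels $0,\dots,s$ have been chosen so that $(s,H)$-safe states exist for every finite $H$. This is vacuous for $s=0$. Choose $P_i^{s+1}\subset P_i^s$ minimal under inclusion, subject to the existence of $(s+1,H)$-safe states for every finite $H$. The set $P_i^s$ itself qualifies, because $s$-inputs are $(s-1)$-inputs when $s\ge1$, and $P_i^0=\Sigma$. The empty set does not qualify. Making equal choices at $(s+1,0)$-close nodes, we obtain a chain.

The sets are finite and decreasing, so $P_i^{s+1}=P_i^s$ for some $s$ and all $i$. Put $r=s+1$. Let $\varsigma\in P_i^r$. By minimality there is a finite $H_{i\varsigma}$ such that no state is $(r,H_{i\varsigma})$-safe once $\varsigma$ is deleted from $P_i^r$. Consequently, from every $(r,H_{i\varsigma})$-safe state some sequence of at most $H_{i\varsigma}$ $s$-inputs leads to the symbol $\varsigma$.

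Let $L$ bound the number of cells and all the sums $1+\sum_\varsigma H_{i\varsigma}$. Start from an $(r,H)$-safe state with $H\ge L$. Apply one $s$-input, visit the symbols in turn, and pad with further $s$-inputs to length $L$. The states produced show all of $P_i^r=P_i^s$, and the last one is $(r,H-L)$-safe.

Now start all nodes in $(r,KL)$-safe states and run $K$ such phases of $L$ steps each. The first phase reads the initial channel contents at times $-L,\dots,-1$, chosen to meet every cell. Each later phase needs messages in $[P_{i\cdot p}^s]$, and the preceding phase has produced a point of each of these cells. Afterwards, let the nodes update without delay or noise. This replay trajectory has latency $T=2L$, and its $K$th phase shows every symbol at a time greater than $(K-1)L$. ∎

We can now prove the main result.

**Theorem 2.** *For every class $\mathcal G$ and every task $F$ on $\mathcal G$, the following are equivalent.*

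*a) $F$ is quasi-local.*

*b) Some protocol with a single scalar state has a Razumikhin-type certificate for $F$.*

*c) Some protocol computes $F$ with AG.*

*d) Some protocol computes $F$ with IOS.*

*Proof.* Theorem 1 shows that a) implies b), and Lemma 1 shows that b) implies c) and d).

Assume c) or d), and fix $G\in\mathcal G$ and $\varepsilon>0$. Choose $\eta>0$ as at the start of this subsection, and so small that $\gamma(\eta)\le\varepsilon$, where $\gamma$ is the gain on $G$. Take cells of diameter at most $\eta$ and bins of diameter at most $\varepsilon$.

In case c), use the chain of Lemma 3 and choose $r\ge1$ with $P_i^r=\bigcap_sP_i^s$ for all $i$. By Lemma 3 b) and (3), every bin occurring in $P_i^r$ contains a point within $2\varepsilon$ of $F(G,i)$. Hence
$$\text{every bin occurring in }P_i^r\text{ lies within }3\varepsilon\text{ of }F(G,i).\tag{12}$$
Let $(G',i')$, with $G'\in\mathcal G$, be $(r,\eta)$-close to $(G,i)$. Lemma 2 with $H=\infty$ gives a nominal trajectory on $G'$ whose output at $i'$ stays in these bins. That output converges to $F(G',i')$, by (3) with zero noise. So $\omega_G(r,\eta)\le3\varepsilon$.

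In case d), use the chain and the integers $r,T$ of Lemma 4. Choose $K$ with $\beta_T(k)\le\varepsilon$ for $k\ge K$. Then Lemma 4 and (4) again give (12). Let $(G',i')$ be as before. By (4) on $G'$, there is a finite $H$ such that every nominal trajectory on $G'$ has error at most $\varepsilon$ at time $H$. Lemma 2 gives one whose output at $i'$ at time $H$ lies in a bin of $P_i^r$. So $\omega_G(r,\eta)\le4\varepsilon$.

Since $\varepsilon$ was arbitrary, a) follows in both cases. ∎

Only noise-free trajectories are used on $G'$. This is why no bound on the gains uniform over $\mathcal G$ is needed.

**Remark 2.** The trajectories of Lemma 4 update every node at every step, so d) implies a) even without asynchrony. Alternatively, since each phase reads only from the preceding one, the nodes in Lemmas 3 b) and 4 may be updated one at a time. The latency in Lemma 4 then remains bounded independently of $K$, and the delays can be made equal in the two directions of a link. Thus Theorem 2 also holds under the reciprocity assumed in [1].

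A *consensus task* is one for which $F(G,i)=F(G)$ does not depend on $i$.

**Corollary 1.** *Let $\Delta\ge2$. Let $\mathcal G$ be the class of all undirected rings, or of all connected undirected networks containing a cycle, with arbitrary data. A consensus task on $\mathcal G$ can be computed with AG, or with IOS, if and only if it is constant.*

*Proof.* Constant tasks are trivial. Conversely, let $F$ be computable, hence quasi-local, and take $G_1,G_2\in\mathcal G$. In each $G_l$ choose an edge $\{b_l,c_l\}$ on a cycle.

Place $2r+1$ copies of $G_1$ and then $2r+1$ copies of $G_2$ around a circle. Delete the chosen edge from every copy. Using the freed ports, join the node $c$ of each copy to the node $b$ of the next. The resulting network $G$ belongs to $\mathcal G$.

A walk of fewer than $r$ steps from the middle copy of $G_l$ stays among the copies of $G_l$, and it projects onto the walk with the same ports in $G_l$. So each node of that copy is $(r,0)$-close to its original. Therefore
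$$|F(G_1)-F(G_2)|\le|F(G_1)-F(G)|+|F(G)-F(G_2)|\le\omega_{G_1}(r,0)+\omega_{G_2}(r,0),$$
and the right side tends to zero. ∎

This excludes the average, the minimum and the maximum, even for binary data. It also excludes distributed minimization of $\sum_i(y-a_i)^2$. The corollary makes no claim about classes with a known size bound or a unique leader.

**Remark 3.** Tolerating a steady-state error does not rescue the average on rings. Suppose (3) holds with $e+\gamma(\eta)$ on the right, for a constant $e$. The proof of Theorem 2 then gives $\omega_G(r,\eta)\le2e+3\varepsilon$. Let $G$ be a ring of zeros, and let $G'$ be an arbitrarily long ring of ones containing a run of $2r+1$ zeros. We obtain $e\ge\frac12$, which is the error of the constant output $\frac12$.

### 2.3 The optimal transient

The modulus that decides computability also limits its speed.

**Theorem 3.** *Suppose that the nominal outputs of a protocol converge to $F$ on every network of $\mathcal G$, from all initial states. If the protocol has a transient $\beta$ on some $G\in\mathcal G$, then*
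$$\beta(r)\ge\omega_G(r,0)\quad\text{for every integer }r\ge1.\tag{13}$$

*Proof.* Choose $\varepsilon$, $\eta$, the cells and the bins as in the proof of Theorem 2, and use the chain of Lemma 3. Let $(G',i')$, with $G'\in\mathcal G$, be $(r,0)$-close to $(G,i)$. By Lemma 2 and nominal convergence, some bin of $P_i^r$ contains a point within $\varepsilon$ of $F(G',i')$.

By Lemma 3 c), for every large $T$ a trajectory on $G$ of latency $T$ and noise level $\eta$ has $y_i(k)$ in that bin at a time $k\ge rT-(r+1)L$. Hence
$$|F(G',i')-F(G,i)|\le2\varepsilon+\beta\big(r-(r+1)L/T\big)+\varepsilon.$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 2.** *Let $\mathcal A$ be finite and $F$ quasi-local. One protocol achieves the error bound $\omega_G(\lfloor k/T\rfloor,0)+\gamma_G(\eta)$, with $\gamma_G\in\mathcal K$, on every $G\in\mathcal G$. By (13) this is optimal to within one period $T$. In particular, some protocol has an exponentially decaying transient on every $G\in\mathcal G$ if and only if $\omega_G(r,0)$ decays exponentially for every $G\in\mathcal G$.*

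*Proof.* In Theorem 1, take $2\eta_0$ smaller than every nonzero distance in $\mathcal L$. Then $\omega_G(r,2\eta_r)=\omega_G(r,0)$. Combine (7) and (13). ∎

## 3 Applications

We now compare biased min-consensus with all other protocols in the model. The two lemmas of this section, which concern biased min-consensus itself, are proved in the Appendix.

### 3.1 Preliminaries and algorithm

Let $\Delta\ge3$. The datum of node $i$ consists of a source flag in $\{0,1\}$ and edge weights $w_{ip}\in[0,1]$, with the maximum metric. Let $\mathcal G_{\rm sp}$ consist of the connected undirected networks with positive symmetric edge weights and at least one source.

Write $d_i$ for the distance from $i$ to the nearest source. We normalize the largest distance of interest to one, and take $F(G,i)=\min\{d_i,1\}$. The saturated biased min-consensus protocol has $x_i=y_i=z_i\in[0,1]$ and updates by
$$z_i(k+1)=\begin{cases}0,& i\text{ is a source},\\ \min\big\{1,\ \min_p\big(\hat x_{ip}(k)+\hat w_{ip}(k)\big)\big\},&\text{otherwise}.\end{cases}\tag{14}$$

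Let $w_{\min}$ be the smallest edge weight, and let $\mathcal D$ bound the number of nodes on a shortest path to the sources. Estimates of the following kind are known [1, 16, 17]. We record the form that we need.

**Lemma 5.** *On every trajectory of (14) with latency $T$ and noise level $\eta\le w_{\min}/2$,*
$$z_i(k)\ge(1-2\eta/w_{\min})\min\{F(G,i),rw_{\min}\}\quad\text{for }k\ge rT,$$
$$z_i(k)\le F(G,i)+2\mathcal D\eta\quad\text{for }k\ge\mathcal DT.$$

Thus (14) computes $F$ with IOS and a linear gain, and Theorem 2 shows that $F$ is quasi-local.

### 3.2 Optimality of the recovery time

The lower estimate in Lemma 5 rises by only $w_{\min}$ per period. This is the *rising value problem* of [18], also known as counting to infinity.

For $n\ge2$, let $G_n$ be a triangle with edge weights $1/n$, one of whose nodes is joined to a source by an edge of weight one.

**Theorem 4.** *Suppose that the nominal outputs of a protocol converge to $F$ on $\mathcal G_{\rm sp}$ from all initial states, and that it has a transient $\beta$ on $G_n$. Then*
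$$\beta(r)\ge1-r/n,\qquad r=1,\dots,n.$$
*On $G_n$, the error of (14) is at most $\max\{0,\,1-\lfloor k/T\rfloor/n\}+2n\eta$.*

*Proof.* Let $i$ be the triangle node adjacent to the source, so that $F(G_n,i)=1$. Unroll the triangle into a ring of $3(r+1)$ nodes, preserving ports and data, and give each copy of $i$ its own pendant source. Fix one copy $i'$, and turn the node $r$ steps from it along the ring into a source.

The new network $G'$ belongs to $\mathcal G_{\rm sp}$, the pair $(G',i')$ is $(r,0)$-close to $(G_n,i)$, and $F(G',i')=r/n$. Hence $\omega_{G_n}(r,0)\ge1-r/n$, and Theorem 3 applies.

The bound for (14) is trivial if $k<T$ or $2n\eta>1$. Otherwise the source is exact, all three triangle nodes have $F=1$, and the first estimate of Lemma 5 gives the result. ∎

So on four nodes, recovery requires an arbitrarily large number of periods, and no use of memory or of longer bounded messages gains more than one period over (14). The accelerated protocol of [18] does not contradict this, since it is analyzed without delays.

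### 3.3 Optimality of the range

We next fix the noise level $\bar\eta\in(0,\frac12)$ and ask how far the presence of a source can be signaled. Consider an undirected ring of $N$ nodes, with port 1 pointing clockwise, and with the source flag as the only datum.

A protocol has *range* $R$ on this ring, where $N\ge2R+1$, if the following hold on all admissible trajectories of noise level $\bar\eta$:

- if there is no source, all outputs are eventually less than $\frac12$;
- if there is exactly one source, the output of every node within $R$ hops of it is eventually at least $\frac12$.

Put
$$q=\lceil1/(2\bar\eta)\rceil^m.$$
The cube $\mathcal M$ contains a grid of $q$ points at mutual distance greater than $2\bar\eta$. These points encode $0,\dots,q-1$ without error.

Consider biased min-consensus with unit weights and a cap, as in the RIP routing protocol [21]. A node has state $z\in\{0,\dots,q\}$ and transmits the code of $\min\{z,q-1\}$. A source updates to $0$, and any other node updates to one plus the smallest value that it decodes. The output is $1$ if $z<q$, and $0$ otherwise.

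**Lemma 6.** *This protocol has range $q-1$ on every ring with $N\ge2q-1$.*

**Theorem 5.** *No protocol with message set $[0,1]^m$ has range greater than $q-1$ at noise level $\bar\eta$, even if it is designed for the given $N$.*

*Proof.* Suppose a protocol has range $R\ge q$. Partition $\mathcal M$ into $q$ boxes of side at most $2\bar\eta$. Modify the protocol so that it replaces each received message by the center of its box.

Apply Section 2.2 to the modified protocol, with these boxes as cells, with bins $[0,\frac12)$ and $[\frac12,1]$, and with $\eta=0$. Its replay trajectories, including the nominal ones, are trajectories of the original protocol with noise level $\bar\eta$.

Let $G$ be the ring without a source. All its nodes have the same view, so the sets $P^s$ of Lemma 3 do not depend on the node. The sets $[P^s]$ are nonempty, decreasing unions of at most $q$ cells. Hence $[P^{s+1}]=[P^s]$ for some $s\le q-1$, and Lemma 3 d) gives $P^q=\bigcap_tP^t$. By Lemma 3 b), every symbol of $P^q$ is shown infinitely often on an admissible trajectory without a source. So only the bin $[0,\frac12)$ occurs in $P^q$.

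Now turn one node into a source. A node $q$ hops from it is $(q,0)$-close to a node of $G$. By Lemma 2, its output stays below $\frac12$ on some admissible trajectory of noise level $\bar\eta$. This contradicts $R\ge q$. ∎

**Remark 4.** Theorem 5 also holds if the nodes carry distinct identifiers from an infinite set, and each identifier has its own update rule, provided the range is required for every assignment of identifiers.

To see this, build the chain of Lemma 3 for each rule, on the sourceless ring in which all nodes use that rule. Each chain is constant from level $q$ on, so there are only finitely many chains. Choose $N$ identifiers with the same chain and place them on the ring. Their states $z^s$ and sequences $u^s$ remain valid, since these refer to the neighbors only through the chain. Lemma 3 b) therefore holds on this ring, and the proof of Lemma 2 applies with $\pi$ the identity.

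## 4 Examples

Corollary 1 combines three features: bounded messages, noise, and an unreliable schedule. The following variant of ratio consensus [22] shows that, for AG, none of them can be dropped.

**Proposition 1.** *Consider connected undirected networks with data in $[0,1]$, and let $\bar a$ be the average of the data. In each of the following settings some protocol achieves $\limsup_k|y_i(k)-\bar a|\le6\Delta\eta$ from all initial states:*

*a) messages in $\mathbb R^2$, on all admissible trajectories;*

*b) messages in $[0,1]^2$, on all admissible trajectories with $\eta=0$;*

*c) messages in $[0,1]$, on all trajectories of latency one.*

*Proof.* We may assume $6\Delta\eta<1$, since outputs lie in $[0,1]$.

a) Each node stores and transmits a pair $(\xi_i,\zeta_i)$, updated by
$$\xi_i^+=\frac1{n_i}\Big(\hat a_i+\sum_p\hat\xi_{ip}\Big),\qquad\zeta_i^+=\frac1{n_i}\Big(1+\sum_p\hat\zeta_{ip}\Big).\tag{15}$$
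It outputs $\xi_i/\zeta_i$ clipped to $[0,1]$, or zero if $\zeta_i\le0$.

Whenever the noise level is at most $1/(2\Delta)$, the value $\zeta_i^+$ exceeds the mean of the values read by at least $1/(2\Delta)$. Only finitely many negative times are read, so the $\zeta_i$ are bounded below. Admissibility then forces $\zeta_i\to\infty$.

The graph Laplacian has as its range the vectors with zero sum. So there is $\varphi$ with $n_i\varphi_i-\sum_p\varphi_{i\cdot p}=a_i-\bar a$. Put $e_i=\xi_i-\bar a\zeta_i-\varphi_i$. By (15), $e_i^+$ differs by at most $3\eta$ from the mean of the neighbors' values of $e$ at the times read. Hence, for each sign, the new value of $\pm e_i-6\Delta\eta\zeta_i$ is at most the mean of the corresponding values read. These quantities are therefore bounded above. Dividing by $\zeta_i\to\infty$ gives the claim.

b) Transmit the pair through a bijection from $\mathbb R^2$ onto $(0,1)^2$, and decode boundary points as $(0,0)$.

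c) Each node repeatedly spells out its current pair, rounded to accuracy $\min\{1/(2\Delta),1/(1+|\zeta_i|)\}$, as a finite binary string followed by a separator. The three characters are sent as $0$, $\frac12$ and $1$. The node applies (15) to the last complete string from each neighbor, reading malformed strings as $(0,0)$.

Since $\eta<\frac14$, all characters are decoded correctly. After finitely many spurious strings we thus have an admissible trajectory of (15), with noise level at most $1/(2\Delta)$. So $\zeta_i\to\infty$, and the rounding errors tend to zero. Applying a) from arbitrarily late times gives the bound. ∎

## 5 Conclusion

For deterministic anonymous protocols with bounded messages on bounded-degree networks, a bounded task admits a delay-independent noise gain exactly when it is quasi-local. In that case a scalar protocol with a Razumikhin-type small gain certificate is always available. The replay construction behind this result also shows that the saturated biased min-consensus protocol has an optimal range on rings, and an optimal recovery time on the graphs $G_n$ to within one period.

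The lower bounds use delays that can repeat and reorder messages. We have not treated order-preserving delays, randomized protocols, or nodes with a common clock. It also remains open which quasi-local tasks admit a continuous protocol with finite-dimensional messages.

## Appendix

**Proof of Lemma 5.** Since $\eta<1$, the source flags are read correctly. Write $F_i=F(G,i)$ and $\theta=1-2\eta/w_{\min}\in[0,1]$. Then $w_{ip}-2\eta\ge\theta w_{ip}$ and $F_i\le F_{i\cdot p}+w_{ip}$.

The lower estimate is trivial for $r=0$ and at sources. Suppose it holds for $r$, and let $k\ge(r+1)T$. The latest update of a non-source node $i$ read times at least $rT$. So each term of the inner minimum in (14) is at least
$$\theta\min\{F_{i\cdot p},rw_{\min}\}+\theta w_{ip}\ \ge\ \theta\min\{F_i,(r+1)w_{\min}\}.$$
The cap $1$ also satisfies this bound, which completes the induction.

For the upper estimate, a source has $z_i(k)=0$ for $k\ge T$. Suppose a shortest path from $i$ to the sources has $l$ edges. Using its first edge in (14), induction on $l$ gives $z_i(k)\le d_i+2l\eta$ for $k\ge(l+1)T$. The claim follows because $l+1\le\mathcal D$ and $z_i\le1$. ∎

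**Proof of Lemma 6.** Every message transmitted at a nonnegative time is decoded correctly, and on an admissible trajectory negative times are eventually no longer read. Let $l_i$ be the hop distance from $i$ to the source, with $l_i=\infty$ if there is none.

We claim that for each $r$, eventually $z_i\ge\min\{r,q,l_i\}$ at all nodes. This is trivial for $r=0$ and at a source. If it holds for $r$, then each sufficiently late update of a non-source node gives
$$z_i\ge1+\min_p\min\{r,q-1,l_{i\cdot p}\}=\min\{r+1,q,l_i\}.$$
This proves the claim.

Induction along a shortest path shows that eventually $z_i\le l_i$, and $z_i\le q$ always holds. So eventually $z_i=\min\{q,l_i\}$, and the output equals $1$ exactly when $l_i\le q-1$. ∎
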